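# A sharp oversmoothing threshold for Tikhonov regularization of the Laplace integral equation of the first kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inversion of the Laplace transform in $L^2(0,\infty)$ by Tikhonov regularization with the penalty $\|u\|^2+\|u^{(k)}\|^2$, where $k\ge1$ is an integer, with or without boundary conditions at the origin. Consider the solutions whose extension by zero lies in $H^\sigma(\mathbb R)$. For exact data, the method converges in $L^2$ for all of them if and only if $\sigma>k-1$. Otherwise we find the exact order of the worst-case blow-up. For $\sigma<k-1$, a single solution defeats every parameter choice rule. For $k-1<\sigma\le k$, the method has optimal order in $L^2(0,1)$ for solutions supported in $[0,1]$. For the test solution $e^{-t/2}$ and the $H_0^2$ penalty, the reconstruction from exact data grows like $\alpha^{-1/8}$.

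## 1. Introduction

Signals that are mixtures of decaying exponentials, as in light scattering and relaxation experiments [14, 19], lead to the integral equation of the first kind

$$
(Kx)(s):=\int_0^\infty e^{-st}x(t)\,dt=y(s),\qquad s>0. \tag{1}
$$

It is severely ill-posed and is a standard test for regularization methods.

The original methods of Phillips [18] and Tikhonov [20] penalize a derivative of the solution. Later work modifies the spectral filter instead. Klann and Ramlau [13] and Hochstenbach and Reichel [7] introduced fractional filters, and Huckle and Sedlacek [11] built seminorms from the operator itself. Iterated versions appear in [2, 3]. Pang and Wang [17] combined these constructions and tested the result on (1) with $x(t)=e^{-t/2}$. They also recall the expectation that a differential operator in the penalty improves the reconstruction. Their filter converges for every $x\in L^2$. Is a derivative penalty equally safe when the solution is less smooth than the penalty assumes?

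The usual answer comes from Natterer [16]. If $\|Kx\|$ is equivalent to a negative norm in the Hilbert scale of the penalty, then any amount of oversmoothing is harmless. This theory has been extended to general link functions [15], nonlinear equations [8, 9] and Banach spaces [4]. Egger and Hofmann [5] need only a stability estimate, but assume a finite penalty at the solution.

For (1), both of Natterer's inequalities fail. Translating a test function to the right preserves its Sobolev norms while $\|Kx\|\to0$. Concentrating it at the origin preserves $\|Kx\|/\|x\|$. To our knowledge, the admissible amount of oversmoothing for (1) has not been determined.

Our goal is to determine it. Fix an integer $k\ge1$ and a closed subspace $\mathcal W$ with $H_0^k(0,\infty)\subset\mathcal W\subset H^k(0,\infty)$. With norms in $L^2(0,\infty)$, put

$$
R_\alpha y=\operatorname*{arg\,min}_{u\in\mathcal W}\Big\{\|Ku-y\|^2+\alpha\big(\|u\|^2+\|u^{(k)}\|^2\big)\Big\},\qquad T_\alpha=R_\alpha K. \tag{2}
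$$

Let $\widetilde H^\sigma$ consist of the functions whose extension by zero lies in $H^\sigma(\mathbb R)$. Our main result is that, as $\alpha\to0$,

$$
\|T_\alpha\|_{\widetilde H^\sigma\to L^2}\asymp
\begin{cases}
1,&\sigma>k-1,\\
\sqrt{\log(1/\alpha)},&\sigma=k-1,\ k\ge2,\\
\log(1/\alpha),&\sigma=0,\ k=1,\\
\alpha^{-(k-1-\sigma)/(2k)},&0\le\sigma<k-1.
\end{cases} \tag{3}
$$

Thus convergence on the whole class holds exactly when the penalty oversmooths by **less than one derivative**. In particular, none of the methods (2) converges on all of $L^2$.

The key tool is an exact quadratic identity for the Laplace transform of the regularized solution. The quadratic expression behind it is adapted from the loop equation of the $O(n)$ matrix model; see Eynard and Kristjansen [6, (2.22)]. We combine it with dyadic norms of Agmon–Hörmander type [1].

Section 2 contains notation and basic estimates. Section 3 proves (3) and its consequences for parameter choice and optimal order. Section 4 treats the test problem of [17] and sampled data. Section 5 concludes.

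## 2. Preliminaries

### 2.1. The integral equation

All functions of $t$ are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,\infty)$, and $\partial=d/dt$. Constants in $\lesssim$ and $\asymp$ may depend on $k$, $\sigma$ and fixed auxiliary choices, but not on $\alpha$ or the noise level $\delta$.

The operator $K$ is self-adjoint and injective, with $\|K\|^2=\pi$. Put $v^\flat(r)=e^{r/2}v(e^r)$, and let $\xi$ be the Fourier variable dual to $r$. In this Mellin representation, $K^2$ is multiplication by $\mu^2=\pi/\cosh\pi\xi$ [14].

A capital letter denotes the Laplace transform of the corresponding function. Thus $V$ lies in the Hardy space of $\operatorname{Re}z>0$, and $Kv$ is its restriction to the positive axis. In estimates involving $\omega$, functions of $z$ are evaluated at $z=i\omega$, $\omega>0$. The norm of $\widetilde H^\sigma$ is

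$$
\|v\|_\sigma^2=\frac1\pi\int_0^\infty(1+\omega^2)^\sigma|V|^2\,d\omega .
$$

For integers $n$, $\widetilde H^n=H_0^n$. If $m$ is bounded and analytic in the right half-plane and real on the positive axis, $Mv$ denotes the function with transform $mV$.

### 2.2. Filter methods and optimal order

For fixed $r\ge\frac12$ and integers $l\ge0$, $n\ge1$, the filter of [17] is

$$
Q=1-(1-q^r)^n,\qquad q=\frac{\mu^2}{\mu^2+\alpha(1-\mu^2/\pi)^l}.
$$

For $\alpha\le1$ we have $0\le1-Q\lesssim\min(1,\alpha/\mu^2)$ and $Q/\mu\le nq^{1/2}/\mu\lesssim\alpha^{-1/2}$. Hence this method converges for every $x\in L^2$ if $\alpha\to0$ and $\delta^2/\alpha\to0$.

**Definition 2.1.** For a reconstruction map $R$, let

$$
\mathcal F(\delta,\sigma,R)=\sup\big\{\|R(y^\delta)-x\|_{L^2(0,1)}:\ \operatorname{supp}x\subset[0,1],\ \|x\|_\sigma\le1,\ \|y^\delta-Kx\|\le\delta\big\}.
$$

The following benchmark is of a familiar type; compare [10].

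**Lemma 2.2.** *For $\sigma>0$ and small $\delta$, $\inf_R\mathcal F(\delta,\sigma,R)\asymp(\log(1/\delta))^{-\sigma}$. The filter $Q$ with $\alpha=\delta$ attains this order.*

*Proof.* For a smooth cutoff $\chi$ with bounded support, the map $v\mapsto(\chi v)^\flat$ is bounded from $H^j(0,\infty)$ to $H^j(\mathbb R)$ for each integer $j\ge0$. By interpolation, $x^\flat$ is bounded in $H^\sigma(\mathbb R)$ for the admissible $x$. The error of the filter is therefore at most a constant times

$$
\sup_\xi\frac{\min(1,\delta\cosh\pi\xi)}{(1+|\xi|)^\sigma}+\delta^{1/2}\lesssim(\log(1/\delta))^{-\sigma}.
$$

Conversely, place $j$ disjoint copies of a fixed bump, rescaled to width $1/(2j)$, in $[\frac12,1]$. Some combination $x$ has $\|x\|_\sigma=1$ and is orthogonal to the polynomials of degree less than $j-1$. It satisfies $\|x\|\gtrsim j^{-\sigma}$. Expanding $1/(t+t')$ about $t=\frac34$ gives

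$$
\|Kx\|^2=\iint\frac{x(t)x(t')}{t+t'}\,dt\,dt'\lesssim5^{-j}.
$$

For $j=\lceil2\log(1/\delta)\rceil$, both $x$ and $-x$ are compatible with $y^\delta=0$. ∎

### 2.3. The method with a derivative penalty

Put

$$
[u,v]=(u,v)+(u^{(k)},v^{(k)}),\qquad [u]=[u,u]^{1/2},\qquad w(z)=1+(-z^2)^k .
$$

Method (2) is ordinary Tikhonov regularization for $K:(\mathcal W,[\cdot,\cdot])\to L^2$. Hence $[R_\alpha y]\le\alpha^{-1/2}\|y\|$ and $\|KR_\alpha\|\le1$. On $\mathcal W$, the operator $T_\alpha$ is a nonnegative self-adjoint contraction. It tends strongly to the identity and satisfies $[T_\alpha x,x]\le\alpha^{-1}\|Kx\|^2$.

For $x\in L^2$, let $u=T_\alpha x$ and $e=x-u$. The Euler equation is

$$
(Ke,K\phi)=\alpha[u,\phi],\qquad\phi\in\mathcal W. \tag{4}
$$

Testing with $C_c^\infty(0,\infty)$ gives

$$
u\in H^{2k}(0,\infty),\qquad\alpha w(\partial)u=K^2(x-u). \tag{5}
$$

For $v\in H^k$ and $\phi\in\widetilde H^{2k}$, integration by parts gives

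$$
[v,\phi]=(v,w(\partial)\phi)=\frac1\pi\operatorname{Re}\int_0^\infty w\overline V\Phi\,d\omega . \tag{6}
$$

The first and last expressions also agree when $v,\phi\in H_0^k$.

In the estimates below, $0<\alpha\le1$ and

$$
h=\alpha^{1/(2k)},\qquad\rho(\omega)=\Big(\frac{1+\omega}{1+h\omega}\Big)^k\asymp\min(1+\omega,1/h)^k .
$$

We call $1,2,4,\dots$ the dyadic numbers. Define

$$
N_\tau(v)=\|\rho V\|_{L^2_\omega(0,\tau)},\qquad
B(v)=\sup_{\tau\ge1}\frac{N_\tau(v)}\tau,\qquad
A(v)=hN_\infty(v)+\sum_{\tau\text{ dyadic}}\frac{N_\tau(v)}\tau .
$$

Note that $B\le2A$. Let $\Sigma(\theta)^2$ be the sum of $\tau^{2\theta}$ over dyadic $\tau\le1/h$. Splitting the $\omega$-axis at the dyadic numbers and using Cauchy–Schwarz, we get, for $0\le\sigma\le k$,

$$
A(v)\lesssim\Sigma(k-1-\sigma)\|v\|_\sigma,\qquad
\|v\|\lesssim\Sigma(1-k)B(v)+h^kN_\infty(v). \tag{7}
$$

Finally, let $P_\tau:L^2\to\widetilde H^{2k}$ have the multiplier $p_\tau(z)=1-\big(1-(1+z/\tau)^{-2k}\big)^{2k}$. Then

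$$
|p_\tau|\lesssim(1+\omega/\tau)^{-2k},\qquad|1-p_\tau|\lesssim\min(1,\omega/\tau)^{2k}. \tag{8}
$$

**Lemma 2.3.** *For $x\in L^2$ and $u=T_\alpha x$,*

$$
[u]+h^{-k}\|K(x-u)\|+N_\infty(u)\lesssim N_\infty(x).
$$

*Proof.* Let $N=N_\infty(x)$ and $x_0=P_{1/h}x$. By (8),

$$
[x_0]+h^{-k}\|x-x_0\|+N_\infty(x_0)\lesssim N .
$$

Comparing the functional (2) at $u$ and $x_0$ proves the first two bounds. Thus $v=u-x_0$ satisfies $[v]+h^{-k}\|Kv\|\lesssim N$.

The transform of $v^{(k)}$ is $z^kV-\Pi$, where $\Pi$ is a polynomial of degree less than $k$. Since $K$ is bounded, $\Pi$ has $L^2$ norm $O(N)$ on the real interval $[1/h,2/h]$. Rescaling gives $|\Pi(z)|\lesssim h^{1/2}(1+h|z|)^{k-1}N$. Therefore

$$
N_\infty(v)^2\lesssim[v]^2+\int_0^\infty\frac{|\Pi|^2}{(1+h\omega)^{2k}}\,d\omega\lesssim N^2 .\qquad∎
$$

## 3. Tikhonov regularization with an oversmoothing penalty

We begin with the quadratic identity. It involves no boundary conditions.

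**Theorem 3.1.** *Let $x\in L^2$ and $u$ satisfy (5). Let $m$ be a real rational function with no poles in $\operatorname{Re}z\ge0$ and with $m(z)=O(|z|^{-4k-2})$ at infinity. Then*

$$
\int_0^\infty w\Big(|U|^2-\frac{\alpha w}\pi\operatorname{Im}(U^2)\Big)\operatorname{Im}m\,d\omega
=\operatorname{Im}\int_0^\infty w\,X\overline U\,m\,d\omega . \tag{9}
$$

*Proof.* Let $E=X-U$. The Laplace transform of (5) is

$$
\alpha w(z)U(z)=\Pi(z)+\int_0^\infty\frac{E(s)}{s+z}\,ds=:F(z),
$$

where $\Pi$ is a real polynomial of degree less than $2k$. The function $F$ is analytic off $(-\infty,0]$. In the open first quadrant define

$$
\Theta(z)=-E(z)F(-z)+\frac i{2\pi}\big(F(z)^2-F(-z)^2\big).
$$

As $z\to s+i0$ with $s>0$, Plemelj's formula gives $F(-z)\to a(s)+i\pi E(s)$, with $a(s)$ real. Since $E(s)$ and $F(s)$ are real,

$$
\operatorname{Re}\Theta(s)=-E(s)a(s)+E(s)a(s)=0 .
$$

On the imaginary axis, $F(-i\omega)=\alpha w\overline U$, so

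$$
\Theta=\alpha w\Big(|U|^2-\frac{\alpha w}\pi\operatorname{Im}(U^2)-X\overline U\Big).
$$

Cauchy's theorem gives $\int_0^\infty\Theta m\,ds=i\int_0^\infty\Theta m\,d\omega$. The left side is purely imaginary, so $\int_0^\infty\Theta m\,d\omega$ is real. This is (9).

To justify the contour argument, write $F(z)=\alpha w(z)U(z)$ and $F(-z)=\Pi(-z)+C(z)$. The Cauchy integral $C$ lies in the Hardy space of the upper half-plane. Replace $E,U,C$ by $E(z+\varepsilon)$, $U(z+\varepsilon)$ and $C(z+i\varepsilon)$. These are bounded and analytic on the closed quadrant, so the integrand is $O(|z|^{-2})$. As $\varepsilon\to0$ they converge in $L^2$ on both rays, by Plancherel's theorem and the boundedness of $K$. Thus the integrals converge. ∎

For $\omega\le1/h$ we have $\alpha w\le2<\pi$, so the quadratic form in (9) is positive definite there. This gives the upper estimate.

**Proposition 3.2.** *If $x\in L^2$ and $u$ satisfy (5), then $B(u)\lesssim A(x)+hN_\infty(u)$. In particular, $B(T_\alpha x)\lesssim A(x)$.*

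*Proof.* By Lemma 2.3 and (8), $N_\infty(T_\alpha P_1x)\lesssim N_\infty(P_1x)\lesssim A(x)$. It therefore suffices to estimate $u_*=u-T_\alpha P_1x$, which satisfies (5) with $x_*=x-P_1x$. Put $f=\rho|U_*|$ and $\beta=B(u_*)$. The number $\beta$ is finite because $\rho$ is bounded.

Let $1\le\tau\le1/h$. Apply (9) to $x_*,u_*$ with

$$
m=(1+hz)^{-4k}m_\varepsilon,\qquad m_\varepsilon=\frac1{(z+\varepsilon)(z+\tau)} .
$$

We have $w(1+\alpha w)|m|\lesssim\rho^2\omega^{-2}$. By (8), the right side of (9) is bounded in modulus by a constant times

$$
\int_0^\infty\frac{\rho|X|f}{(1+\omega)^2}\,d\omega\lesssim A(x)\beta .
$$

For $\omega\ge1/h$, the integrand on the left is $O(hf^2/(1+\omega))$. For $\omega\le1/h$, the factor multiplying $\operatorname{Im}m$ is comparable to $f^2$, and $|m-m_\varepsilon|\lesssim h/(1+\omega)$. Moreover,

$$
0\le-\operatorname{Im}m_\varepsilon\longrightarrow\frac\tau{\omega(\omega^2+\tau^2)}\qquad(\varepsilon\to0),
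$$

and the limit is at least $1/(2\tau^2)$ on $(0,\tau)$. Fatou's lemma gives

$$
\tau^{-2}N_\tau(u_*)^2\lesssim A(x)\beta+h\int_0^\infty\frac{f^2}{1+\omega}\,d\omega .
$$

For $\tau>1/h$, the left side is at most $h^2N_\infty(u_*)^2$. Splitting the last integral at $1+\omega=\eta/h$, where $0<\eta<1$, we obtain

$$
\beta^2\lesssim A(x)\beta+\eta\beta^2+\eta^{-1}h^2N_\infty(u_*)^2 .
$$

A small fixed $\eta$ proves the first assertion. The second follows from Lemma 2.3. ∎

We next show that this estimate is attained. A feature of width about $h$ near the origin can affect the reconstruction at all frequencies between $1$ and $1/h$.

**Proposition 3.3.** *There are constants $\eta,c\in(0,1)$ and $b>1$, and a finite set $\mathcal S\subset C_c^\infty(0,\infty)$, with the following property. Let $\alpha$ be small, and let $\lambda$ be the dyadic number with $\eta/2<\lambda h\le\eta$. There are distinct $\psi_1,\psi_2\in\mathcal S$ such that, for every $\theta$, the functions*

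$$
x(t)=\lambda^{1/2-k}(\cos\theta\,\psi_1+\sin\theta\,\psi_2)(\lambda t),\qquad u=T_\alpha x
$$

*satisfy*

$$
|X(z)|\lesssim\lambda^{-k-1/2}\min\big(|z/\lambda|^2,|z/\lambda|^{-k-1}\big)\quad(\operatorname{Re}z\ge0),\qquad A(x)\lesssim\lambda^{-1}, \tag{10}
$$

*and*

$$
\|\rho U\|_{L^2_\omega(\tau/b,\,b\tau)}\ge c\,\tau h\qquad(1\le\tau\le c/h). \tag{11}
$$

*Proof.* Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi^{(k)}\|=1$ and $\int t^j\varphi\,dt=0$ for $0\le j<2k$. For $p,q\ge0$ put

$$
\varphi_p(t)=\lambda^{1/2-k}\varphi(\lambda t-p),\qquad\Gamma(p,q)=[T_\alpha\varphi_p,\varphi_q].
$$

Then $[\varphi_p]^2=1+\lambda^{-2k}\|\varphi\|^2$. Until $\eta$ is fixed in Step 3, all constants are independent of $\eta$, $p$ and $q$.

*Step 1: near translates are recovered, and far translates are lost.* The functions $g\in C_c(0,\infty)$ with $\int s^jg\,ds=0$ for $0\le j<k$ are dense in $L^2$, since a function orthogonal to all of them is a polynomial. Also, $K$ has dense range. Given $p\in\{0,1\}$ and $\varepsilon>0$, choose such a $g$ with $\|Kg-\varphi^{(k)}(\cdot-p)\|\le\varepsilon$.

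Let $g_\lambda(s)=\lambda^{-1/2}g(s/\lambda)$ and $e=\varphi_p-T_\alpha\varphi_p$. Then $\|Kg_\lambda-\varphi_p^{(k)}\|\le\varepsilon$. The vanishing moments give $(Kg_\lambda,e^{(k)})=(g_\lambda,s^kE)$. Taking $\phi=e$ in (4), we find

$$
[e]^2+\alpha^{-1}\|Ke\|^2=[\varphi_p,e]\le\big(\varepsilon+\lambda^{-k}\|\varphi\|\big)[e]+C_\varepsilon\eta^k\alpha^{-1/2}\|Ke\|.
$$

Choosing $\varepsilon$, then $\eta$, and then $\alpha$ small makes $[e]$ as small as we wish. Since $[\varphi_0,\varphi_2]=0$, we get $\Gamma(1,1)\ge0.9$ and $|\Gamma(0,2)|\le0.1$.

On the other hand, $|K\varphi(s)|\lesssim s^{2k}$, so

$$
\Gamma(p,p)\le\alpha^{-1}\|K\varphi_p\|^2\lesssim\eta^{-2k}p^{-4k-1}.
$$

Put $L=\eta^{-1/2}$. For small $\eta$, positivity of $T_\alpha$ gives $|\Gamma(p,q)|\le0.1$ whenever $p,q\ge L$.

*Step 2: a nonzero commutator.* By Step 1,

$$
\begin{aligned}
&\int_0^L\!\!\int_0^1(\Gamma_{qq}-\Gamma_{pp})(r+1-s,r+1+s)\,ds\,dr\\
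&\qquad=\Gamma(L,L+2)-\Gamma(L+1,L+1)-\Gamma(0,2)+\Gamma(1,1)\ge0.6 .
\end{aligned}
$$

The third derivatives of $\Gamma$ are uniformly bounded. Hence $\Gamma_{qq}-\Gamma_{pp}\ge1/(2L)$ for some $p,q$ in a finite subset of $[0,L+2]$ that does not depend on $\alpha$. Symmetry of $\Gamma$ forces $p\ne q$. Let $\mathcal S$ consist of the translates of $\varphi''$ by the points of this subset.

Put $x_1=\lambda^{-2}\varphi_p''$, $x_2=\lambda^{-2}\varphi_q''$, $u_j=T_\alpha x_j$ and $e_j=x_j-u_j$. Then

$$
[u_2,\varphi_p]-[u_1,\varphi_q]\ge\tfrac12\eta^{1/2}. \tag{12}
$$

The pointwise bound in (10) follows by scaling. It gives $[x_j]\lesssim1$ and $N_\tau(x_j)\lesssim\min(1,\tau/\lambda)^2$, and hence the bound for $A$. Lemma 2.3 and Proposition 3.2 now give

$$
N_\tau(u_j)\lesssim\min(1,\tau/\lambda),\qquad\tau\ge1. \tag{13}
$$

*Step 3: transfer to the frequency $\tau$.* Let $1\le\tau\le\eta\lambda$ and $m=(1+hz)^{-4k}(z+\tau)^{-2}$. By (4),

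$$
\alpha[u_1,Me_2]=\int_0^\infty m(s)E_1(s)E_2(s)\,ds=\alpha[u_2,Me_1].
$$

Together with (6), this yields

$$
[u_1,Mx_2]-[u_2,Mx_1]=\frac2\pi\int_0^\infty w\operatorname{Im}m\,\operatorname{Im}(U_1\overline{U_2})\,d\omega . \tag{14}
$$

Since $|z^2m-1|\lesssim\tau/\omega+h\omega$, we have

$$
[\lambda^2Mx_1-\varphi_p]+[\lambda^2Mx_2-\varphi_q]\lesssim\eta .
$$

By (12), the modulus of (14) is therefore at least $\frac14\eta^{1/2}\lambda^{-2}$ for small $\eta$. Rotating the pair $(x_1,x_2)$ by the angle $\theta$ preserves (13) and the right side of (14). We may thus assume that $x_1=x$.

Put $f_j=\rho|U_j|$. We have

$$
w|\operatorname{Im}m|\lesssim\rho^2\Big(\frac{\tau\omega}{(\omega^2+\tau^2)^2}+\frac h{1+\omega}\Big).
$$

By (13), the second term contributes $O(h/\lambda)=O(\eta\lambda^{-2})$ to (14). Now fix $\eta$ small enough. Then

$$
\int_0^\infty\frac{\tau\omega}{(\omega^2+\tau^2)^2}\,f_1f_2\,d\omega\gtrsim\lambda^{-2}.
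$$

Again by (13), the ranges $\omega<\tau/b$ and $\omega>b\tau$ contribute $O(b^{-1}\lambda^{-2})$. For a large fixed $b$, we conclude that $\int_{\tau/b}^{b\tau}f_1f_2\,d\omega\gtrsim\tau^2\lambda^{-2}$. Cauchy–Schwarz and (13) for $u_2$ give (11). ∎

We can now prove the main result.

**Theorem 3.4.** *Let $k\ge1$ be an integer, let $H_0^k\subset\mathcal W\subset H^k$ be closed, and let $\sigma\ge0$. Then (3) holds. In particular, $T_\alpha x\to x$ in $L^2$ for every $x\in\widetilde H^\sigma$ if and only if $\sigma>k-1$.*

*Proof. Upper bounds.* We may assume $\sigma\le k$. By (7), Lemma 2.3 and Proposition 3.2,

$$
\|T_\alpha x\|\lesssim\Sigma(1-k)\,\Sigma(k-1-\sigma)\,\|x\|_\sigma .
$$

This gives all four upper bounds. For $\sigma>k-1$, convergence follows from the density of $H_0^k$ in $\widetilde H^\sigma$. It also gives the lower bound in this case.

*The lower bound for $\sigma<k-1$.* Take $x$ from Proposition 3.3. Then $\|x\|_\sigma\lesssim h^{k-\sigma}$ by (10), whereas $\|T_\alpha x\|\gtrsim h$ by (11) with $\tau=1$.

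*The lower bound for $\sigma=k-1$.* Keep this $x$, with $u=T_\alpha x$ and $e=x-u$. Then $B(u)+B(e)\lesssim h$. We amplify $e$ by a multiplier with large real part and bounded imaginary part.

Let $\Lambda=2^J$ be the largest dyadic number with $\Lambda^{2k+2}\le1/h$, so that $J\asymp\log(1/\alpha)$. Choose $\chi\in C_c(1,2)$ with $\int\chi(s)s^{-1}ds=1$ and $\int s^j\chi\,ds=0$ for $0\le j<2k$. Set

$$
\nu(s)=\sum_{j=0}^J\chi(2^{-j}s),\qquad m(z)=\int_0^\infty\frac{\nu(s)}{s+z}\,ds=\sum_{j=0}^Jm_0(2^{-j}z).
$$

In the right half-plane, $m_0(z)=\int\chi(s)(s+z)^{-1}ds$ is $1+O(|z|)$ near zero and $O(|z|^{-2k})$ at infinity. Hence

$$
|m|\lesssim J(1+\omega/\Lambda)^{-2k},\qquad
|\operatorname{Im}m|\lesssim(1+\omega/\Lambda)^{-2k},\qquad
|m|\gtrsim J\ \text{ for }\omega\le\sqrt\Lambda. \tag{15}
$$

We first bound $U$ on the real axis. Use (4) and (6) with $\Phi=(1+z/\Lambda)^{-2k-3}E$. This gives

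$$
\int_0^{2\Lambda}E(s)^2\,ds\lesssim\alpha\int_0^\infty\frac{\rho^2|U||E|}{(1+\omega/\Lambda)^3}\,d\omega\lesssim\alpha\Lambda^2h^2 .
$$

By (10), the same bound holds for $X$, and therefore for $U$.

Extend $u$ by zero and define

$$
v(t)=\int_0^\infty(K\nu)(r)\,u(t+r)\,dr,\qquad t\in\mathbb R .
$$

The Laplace transform of $K\nu$ is $m$. Thus $v$ has Fourier transform $\overline mU$ and lies in $H^{2k}(\mathbb R)$. For $t>0$, equation (5) gives $\alpha w(\partial)v=K^2Me$. For $t<0$, we have $v(t)=\int\nu(s)U(s)e^{st}ds$. Consequently

$$
\|v\|_{H^{2k}(-\infty,0)}\lesssim\Lambda^{2k+1}h^{k+1}\le h .
$$

Let $v_0$ extend $v|_{(-\infty,0)}$ to $\mathbb R$ with $H^{2k}$ norm $O(h)$. Put

$$
u_*=v-v_0\in\widetilde H^{2k},\qquad x_*=Me+u_* .
$$

The Fourier transform of $x_*+v_0$ is $mX-2i(\operatorname{Im}m)U$. By (10) and (15), $\|Mx\|_{k-1}\lesssim J\Lambda h^2\lesssim h$. Also,

$$
\int_0^\infty(1+\omega)^{2k-2}|\operatorname{Im}m|^2|U|^2\,d\omega
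\lesssim\int_0^\infty\frac{\rho^2|U|^2\,d\omega}{(1+\omega)^2(1+\omega/\Lambda)^{2k}}\lesssim Jh^2 .
$$

Hence $\|x_*\|_{k-1}\lesssim h\sqrt J$.

For $\phi\in\mathcal W$, formula (6) gives

$$
\alpha[u_*,\phi]=(K(x_*-u_*),K\phi)-\alpha(w(\partial)v_0,\phi).
$$

Subtract this from (4) for $x_*$, and take $\phi=d:=T_\alpha x_*-u_*$. We obtain $\alpha[d]^2+\|Kd\|^2=\alpha(w(\partial)v_0,d)$, so $\|d\|\lesssim h$. Therefore

$$
\|x_*-T_\alpha x_*\|=\|Mx-Mu-d\|\ge\|Mu\|-O(h).
$$

By (11) and (15), $\|Mu\|\gtrsim Jh$. If $k=1$, there are $\asymp J$ disjoint intervals $(\tau/b,b\tau)$ in $(0,\sqrt\Lambda)$ with $\tau\geq 1$. Each contributes $\gtrsim h^2$ to $\int|U|^2d\omega$, so in that case $\|Mu\|\gtrsim J^{3/2}h$. Division by $h\sqrt J$ proves both endpoint bounds.

Finally, for $\sigma\le k-1$, the uniform boundedness principle gives an $x\in\widetilde H^\sigma$ for which $T_\alpha x$ is unbounded as $\alpha\to0$. ∎

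When $\mathcal W=H^k$, the same convergence criterion holds for the full space $H^\sigma(0,\infty)$. Indeed, for $k-1<\sigma<k-\frac12$, subtracting a smooth function with the same traces at zero reduces the question to $\widetilde H^\sigma$.

The uniform boundedness principle leaves open the possibility that an a posteriori rule avoids the bad values of $\alpha$. Below the threshold, we can exclude this.

**Theorem 3.5.** *Let $0\le\sigma<k-1$. There is an $x\in\widetilde H^\sigma$, supported in $[0,1]$ and smooth on $(0,\infty)$, such that*

$$
\lim_{\alpha\to0}\|T_\alpha x\|_{L^2(0,1)}=\infty,\qquad\inf_{\alpha>0}\|T_\alpha x-x\|>0 .
$$

*Thus no parameter choice rule makes (2) converge to $x$. For every fixed $n$, the iterated approximations $x_\alpha^n=x-(I-T_\alpha)^nx$ are also unbounded as $\alpha\to0$.*

*Proof.* Fix $0<\kappa<k-1-\sigma$ and $0<\varepsilon<\min(\kappa/10,\,k-1-\kappa)$.

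We first show that the functions $u$ of Proposition 3.3 satisfy

$$
\|u\|_{L^2(0,1)}\gtrsim h^{1+\varepsilon}. \tag{16}
$$

For these functions, $\|u\|\lesssim1$ and $\|Ke\|\lesssim h^k$. The operator $K$ maps $L^2$ boundedly into every $H^j(\frac12,\infty)$. Thus (5) gives $\|u\|_{H^j(1/2,\infty)}\le C_jh^{-k}$ for all $j$.

Let $\chi$ be smooth, zero on $(0,\frac12]$ and one on $[1,\infty)$, and let $\tau=h^{-\varepsilon/k}$. On $\tau/b<\omega<b\tau$, the transform of $\chi u$ has $L^2$ norm $O(h^{-k}\tau^{-j})$ for every $j$. By (11), the norm of $U$ there is $\gtrsim h\tau^{1-k}\ge h^{1+\varepsilon}$. Taking $j$ large proves (16).

Now let $\gamma_{\lambda,\psi}$ be independent random variables, uniform on $[-1,1]$, and put

$$
x(t)=\sum_{\substack{\lambda\ge\lambda_0\\ \text{dyadic}}}\ \sum_{\psi\in\mathcal S}\gamma_{\lambda,\psi}\,\lambda^{1+\kappa}\,\lambda^{1/2-k}\psi(\lambda t).
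$$

For large $\lambda_0$, the support lies in $[0,1]$. The sum is locally finite on $(0,\infty)$. It converges in $\widetilde H^s$ for $0\le s<k-1-\kappa$, uniformly in the coefficients.

Theorem 3.4 gives $\|T_\alpha x\|\lesssim h^{-\kappa-\varepsilon}$. Spectral calculus for $R_\alpha$ gives $\|(\alpha\partial_\alpha)^jT_\alpha x\|\le C_jh^{-k}$. Apply the Landau–Kolmogorov inequality

$$
\|f'\|_\infty\le C_j\big(\|f\|_\infty+\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}\big)
$$

on unit intervals in $\log\alpha$. For large $j$, it yields

$$
\|\alpha\partial_\alpha T_\alpha x\|\lesssim h^{-\kappa-2\varepsilon}. \tag{17}
$$

Fix a small $\alpha$, and condition on all coefficients except the two selected by Proposition 3.3. By (16), the affine map from these two coefficients to $T_\alpha x\in L^2(0,1)$ expands distances by a factor $\gtrsim h^{\varepsilon-\kappa}$. Hence

$$
\mathbb P\big(\|T_\alpha x\|_{L^2(0,1)}\le2h^{-\kappa/2}\big)\lesssim h^{\kappa-2\varepsilon}.
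$$

On each range $2^{-i-1}\le h\le2^{-i}$, take a grid in $\log\alpha$ with spacing $\asymp h^{\kappa/2+3\varepsilon}$. The probability that this event occurs somewhere on the grid is $O(h^{\kappa/2-5\varepsilon})$, which is summable in $i$. By the Borel–Cantelli lemma and (17), almost surely

$$
\|T_\alpha x\|_{L^2(0,1)}\ge h^{-\kappa/2}\qquad\text{for all small }\alpha .
$$

Fix such an $x$. It cannot lie in $\mathcal W$, so the continuous function $\alpha\mapsto\|T_\alpha x-x\|$ never vanishes. Its limits at $0$ and $\infty$ are $\infty$ and $\|x\|$. Its infimum is therefore positive.

For $n\ge2$, the identity $(\alpha+t)^{-1}=(n-1)\int_\alpha^\infty(\beta-\alpha)^{n-2}(\beta+t)^{-n}d\beta$ gives

$$
T_\alpha x=\int_\alpha^\infty x_\beta^n\,\frac{(n-1)\alpha(\beta-\alpha)^{n-2}}{\beta^n}\,d\beta .
$$

The weight has integral one, and $x_\beta^n$ is bounded for $\beta$ away from zero. So $x_\beta^n$ is unbounded as $\beta\to0$. ∎

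Above the threshold, oversmoothing costs nothing in the order of convergence.

**Theorem 3.6.** *Let $k-1<\sigma\le k$ and $\alpha=\delta^2$. Then, for small $\delta$,*

$$
\mathcal F(\delta,\sigma,R_\alpha)\asymp(\log(1/\delta))^{-\sigma},
$$

*which is the optimal order for the error of Definition 2.1.*

*Proof.* Let $\|x\|_\sigma\le1$ and $e=x-T_\alpha x$. For $1\le\tau\le1/h$, the bounds (8) and the assumption $\sigma>k-1$ give

$$
N_\infty(P_\tau x)\lesssim\tau^{k-\sigma},\qquad A(x-P_\tau x)\lesssim\tau^{k-1-\sigma}.
$$

Apply Lemma 2.3 to the first part and Proposition 3.2 to the second. We obtain $N_\tau(e)\lesssim\tau^{k-\sigma}$. Lemma 2.3 also gives $N_\infty(e)\lesssim h^{\sigma-k}$ and $\|Ke\|\lesssim h^\sigma$.

Let $L=\frac\sigma{2\pi k}\log(1/\delta)$. Split the Fourier transform of $e$ at $|\omega|=L$, and restrict both parts to $t>0$. Include the noise term in the low-frequency part; it has $[\cdot]$-norm at most one, and its image under $K$ has norm at most $\delta$. Then $x-R_\alpha y^\delta=e_0+e_1$, where

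$$
[e_0]\lesssim L^{k-\sigma},\qquad\|e_1\|\lesssim L^{-\sigma},\qquad\|K(e_0+e_1)\|\lesssim\delta^{\sigma/k}.
$$

Let $S$ be the Mellin multiplier $\phi(\xi/L)$, where $\phi\in C_c^\infty(-2,2)$ is even, $0\le\phi\le1$, and $\phi=1$ on $[-1,1]$. Then

$$
\|Sv\|\le e^{\pi L}\|Kv\|,\qquad\|(I-S)v\|_{L^2(0,1)}\lesssim L^{-k}[v].
$$

For the second bound, take a smooth cutoff $\chi$ equal to one on $(0,2)$ and zero on $(3,\infty)$. The function $(\chi v)^\flat$ has $H^k$ norm $O([v])$. The function $((1-\chi)v)^\flat$ is supported in $r\ge\log2$, so its contribution on $r<0$ is controlled by the rapid decay of the convolution kernel of $S$.

It follows that

$$
\|e_0+e_1\|_{L^2(0,1)}\lesssim e^{\pi L}\delta^{\sigma/k}+L^{-k}[e_0]+\|e_1\|\lesssim L^{-\sigma}.
$$

Lemma 2.2 supplies the lower bound. ∎

## 4. Examples

### 4.1. The standard test problem

The experiments of [17] use $x(t)=e^{-t/2}$ and $y(s)=2/(2s+1)$. The filter methods of Section 2.2 converge for this problem. The solution is smooth, but it does not vanish at the origin. Under Natterer's condition, imposing wrong boundary conditions would only lower the rate of convergence. Here it destroys convergence.

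**Theorem 4.1.** *Let $k=2$, $\mathcal W=H_0^2$ and $y(s)=2/(2s+1)$. Then $\|R_\alpha y\|\asymp\alpha^{-1/8}$ as $\alpha\to0$.*

*Proof.* Let $x_1,x_2$ be the decaying solutions of $x''''+x=0$ with

$$
(x_1(0),x_1'(0))=(1,-\tfrac12),\qquad(x_2(0),x_2'(0))=(0,1).
$$

Put $u_j=T_\alpha x_j$ and $e_j=x_j-u_j$. Since $e^{-t/2}-x_1\in\mathcal W$, it suffices to prove that $\|e_1\|\asymp h^{-1/2}$.

We have $|X_j|\lesssim(1+\omega)^{-j}$. Lemma 2.3 gives

$$
N_\infty(e_1)\lesssim h^{-3/2},\qquad N_\infty(e_2)+[u_2]\lesssim h^{-1/2}.
$$

Since $w(\partial)x_j=0$, the function $e_j$ solves (5) with $x=0$. Proposition 3.2 therefore gives

$$
B(e_1)\lesssim h^{-1/2},\qquad B(e_2)\lesssim h^{1/2}.
$$

The upper bound follows from (7).

Let $v_j$ have transform $(1+z)^{-2}E_j$, so that $(\partial+1)^2v_j=e_j$ and $v_j\in H_0^2$. The functions $x_j$ are $[\cdot,\cdot]$-orthogonal to $H_0^2$. As in the derivation of (14), equation (4) gives $[e_1,v_2]=[e_2,v_1]$.

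Now $v_1''(0)=1$, $v_2''(0)=0$ and $v_2'''(0)=1$. Integration by parts yields

$$
0=[e_1,v_2]-[e_2,v_1]=1-4[v_1,v_2'].
$$

Both $v_1$ and $v_2'$ lie in $H_0^2$. By (6),

$$
1\lesssim\int_0^\infty\omega|E_1||E_2|\,d\omega .
$$

On $\omega>1/h$, the $L^2$ norm of $E_1$ is $O(h^{1/2})$, and that of $\omega E_2$ is $O(h^{1/2}+h[u_2])=O(h^{1/2})$. This range contributes $O(h)$. The range $b<\omega<1/h$ contributes $O(B(e_1)B(e_2)/b)=O(1/b)$. For a large fixed $b$ and small $h$, we conclude that

$$
1\lesssim\int_0^b|E_1||E_2|\,d\omega\lesssim\|e_1\|B(e_2)\lesssim h^{1/2}\|e_1\|.\qquad∎
$$

### 4.2. Sampled data

In computations the data are known at finitely many nodes, such as the Gauss–Laguerre nodes used in [17]. If the estimate must hold for every choice of nodes, the threshold changes from one derivative to half a derivative. The proof of the positive part follows the sectoriality idea of Kato [12].

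**Theorem 4.2.** *Let $\mathcal W=H_0^k$. Let $u$ minimize (2) with the data term replaced by a finite sum $\sum_ja_j(U(s_j)-X(s_j))^2$, where $a_j,s_j>0$.*

1. *If $k-\frac12<\sigma\le k$, then $\|u\|_\sigma\le C\|x\|_\sigma$, with $C$ depending only on $k$ and $\sigma$.*
2. *If $0\le\sigma<k-\frac12$, then even $\|u\|\le C\|x\|_\sigma$ cannot hold uniformly in $\alpha$ and the nodes.*

*Proof.* (1) By density, assume $x\in H_0^k$. Let $m=(1+z)^{2\sigma-2k}$, and test the Euler equation with $M(x-u)$. Since $m(s_j)>0$,

$$
\operatorname{Re}\int_0^\infty wm\overline U(X-U)\,d\omega\ge0 .
$$

On the imaginary axis, $\operatorname{Re}m\ge\cos(\pi(k-\sigma))|m|$ and $w|m|\asymp(1+\omega^2)^\sigma$. Cauchy–Schwarz proves the claim.

(2) Write $w(z)=w_+(z)w_+(-z)$, where the real polynomial $w_+$ has its zeros in $\operatorname{Re}z<0$. The map $u\mapsto w_+U$ is an isometry from $H_0^k$ onto the Hardy space. Take a single node $s\ge1$ and let $\alpha\to0$. Then $u$ tends to the interpolant of minimal norm, whose transform is

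$$
X(s)\,\frac{w_+(s)}{w_+(z)}\,\frac{2s}{z+s}.
$$

Its $L^2$ norm is $\asymp s^k|X(s)|$. For $X(z)=(z+s)^{-k-1}$, the ratio of this norm to $\|x\|_\sigma$ is $\asymp s^{k-1/2-\sigma}$, which is unbounded. ∎

## 5. Conclusion

For the Laplace equation (1) with data on the whole half-line, the Sobolev penalty of integer order $k$ gives a convergent method on $\widetilde H^\sigma$ exactly when $\sigma>k-1$. For $k-1<\sigma\le k$, it attains the same optimal order on $(0,1)$ as the iterated fractional weighted filter. For $\sigma<k-1$, no parameter rule restores convergence, and a fixed number of iterations still gives unbounded approximations. Operator-dependent filters converge for every $L^2$ solution, so for this equation they have a definite advantage when the smoothness is unknown.

## References

1. S. Agmon and L. Hörmander, Asymptotic properties of solutions of differential equations with simple characteristics, *J. Anal. Math.* 30 (1976).
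2. D. Bianchi, A. Buccini, M. Donatelli and S. Serra-Capizzano, Iterated fractional Tikhonov regularization, *Inverse Problems* 31 (2015).
3. D. Bianchi and M. Donatelli, On generalized iterated Tikhonov regularization with operator-dependent seminorms, *Electron. Trans. Numer. Anal.* 47 (2017), 73–99.
4. D.-H. Chen, B. Hofmann and I. Yousept, Oversmoothing Tikhonov regularization in Banach spaces, arXiv:2008.07681.
5. H. Egger and B. Hofmann, Tikhonov regularization in Hilbert scales under conditional stability assumptions, *Inverse Problems* 34 (2018).
6. B. Eynard and C. Kristjansen, Exact solution of the $O(n)$ model on a random lattice, *Nuclear Phys. B* 455 (1995); arXiv:hep-th/9506193.
7. M. E. Hochstenbach and L. Reichel, Fractional Tikhonov regularization for linear discrete ill-posed problems, *BIT* 51 (2011), 197–215.
8. B. Hofmann and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, *Inverse Problems* 34 (2018).
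9. B. Hofmann and R. Plato, Convergence results and low-order rates for nonlinear Tikhonov regularization with oversmoothing penalty term, *Electron. Trans. Numer. Anal.* 53 (2020), 313–328.
10. T. Hohage, Regularization of exponentially ill-posed problems, *Numer. Funct. Anal. Optim.* 21 (2000).
11. T. K. Huckle and M. Sedlacek, Tikhonov–Phillips regularization with operator dependent seminorms, *Numer. Algorithms* 60 (2012), 339–353.
12. T. Kato, Fractional powers of dissipative operators, *J. Math. Soc. Japan* 13 (1961).
13. E. Klann and R. Ramlau, Regularization by fractional filter methods and data smoothing, *Inverse Problems* 24 (2008).
14. J. G. McWhirter and E. R. Pike, On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind, *J. Phys. A* 11 (1978).
15. M. T. Nair, S. V. Pereverzev and U. Tautenhahn, Regularization in Hilbert scales under general smoothing conditions, *Inverse Problems* 21 (2005), 1851–1869.
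16. F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Appl. Anal.* 18 (1984), 29–37.
17. X. Pang and J. Wang, A new iterated Tikhonov regularization method for Fredholm integral equation of first kind, arXiv:2504.00209.
18. D. L. Phillips, A technique for the numerical solution of certain integral equations of the first kind, *J. ACM* 9 (1962).
19. S. W. Provencher, A constrained regularization method for inverting data represented by linear algebraic or integral equations, *Comput. Phys. Commun.* 27 (1982).
20. A. N. Tikhonov, Solution of incorrectly formulated problems and the regularization method, *Soviet Math. Dokl.* 4 (1963).
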